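# Bounding the Share of Trips Covered by Few Transfer Points on a Network with Mixed Distances and a Fixed Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Travellers between $n$ facilities in the plane may use an embedded high-speed network, which they enter and leave at transfer points. They do so when this is no slower than the direct trip once a fixed waiting time is added. We ask what share of the demand that the network would attract with unrestricted access is attracted by the best $m$ transfer points, $2\le m\le n$. Suppose that the speed is fixed, that the number of edges is bounded, and that the longest trip is at most a bounded multiple of the least distance from a facility to the network. We prove that the worst-case share is then of order exactly $(m/n)^{4/3}$ for arbitrary demands, and $m/n$ for equal demands. It can fall to $(m/n)^2$ if the distance condition is dropped, or if travellers require a proportional saving instead of a fixed one. The exponent $4/3$ comes from a version of the Szemerédi–Trotter theorem for near-incidences at all scales.

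**Keywords:** Location; Trip Covering; Mixed Distances; Incidence Geometry

## 1 Introduction

López-de-los-Mozos, Mesa and Schöbel [10] studied a model in which a trip between two facilities is made either directly in the plane or partly on a faster network. They gave a polynomial algorithm for placing two transfer points so as to attract the most demand, extending the work of Körner et al. [9] on segments and trees. Further objectives for one or two points were treated in [11].

These papers compute the optimum but do not estimate its size. We compare it with the demand that the same network would attract if it could be entered and left anywhere. With $n$ facilities, two transfer points trivially retain a share $1/n^2$ of that demand. On a fixed network, $m$ points retain a share of order $(m/n)^2$, and for arbitrary acceptance levels no more can be said. The model is motivated, however, by travellers who choose the faster option. Does that rule force a larger share?

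We show that it does, provided that the facilities are not too close to the network. Let a trip use the network when this saves at least a fixed time $\delta>0$. Let $\lambda\ge1$ bound the ratio of the longest trip to the least distance from a facility to the network, and put $\Lambda=\lambda/(1-\alpha^2)$, where $\alpha$ is the speed factor. On any connected network with $|E|$ straight edges, and for $2\le m\le n$, the best $m$ points retain a share of at least

$$\frac{c}{|E|^2\Lambda^{2/3}}\Big(\frac mn\Big)^{4/3}\ \text{ for arbitrary demands},\qquad \frac{c}{|E|^2\Lambda^{1/2}}\,\frac mn\ \text{ for equal demands},$$

where $c>0$ is absolute. Both rates in $m/n$ are attained on a single segment with bounded $\lambda$. In particular, the worst-case share for the two-point problem of [10] is of order $n^{-4/3}$ when $|E|$, $\alpha$ and a sufficiently large bound on $\lambda$ are fixed. We know of no earlier improvement on the quadratic bound.

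Related work places one fast link freely in the plane. Cardinal et al. [3] minimize the largest travel time, and Chen and Nie [5] compute the ridership of the best link for uniform trips in a square. Snell's law and the parabolic boundaries of walking regions are standard for highways [1].

Our proof borrows several ideas from incidence geometry. Counting near-tangencies of circles by means of a lifting to three dimensions goes back to Wolff [18]; see also [12]. Those estimates are made at one scale, whereas we need all scales at once and no logarithmic loss. We also use Székely's idea of counting crossings [16], recursive bisection as in [14, 15], and the alternation of primal and dual partitions familiar from range searching [13].

Section 2 states the problem, and Section 3 collects the results that we quote. Section 4 proves the bounds and their tightness. Section 5 lists some remaining questions.

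## 2 The problem

We follow the notation of [10]. Let $A_1,\dots,A_n\in\mathbb R^2$ be the facilities, and let $t_{ij}\ge0$ be the weight of the origin-destination (O/D) pair $(i,j)$. Let $\mathcal N(V,E)$ be a connected network whose edges are straight segments, and let $d$ be its shortest-path distance. Given a speed factor $\alpha\in(0,1)$, the travel time through $X,Y\in\mathcal N$ is

$$h_{ij}(X,Y)=\|A_i-X\|+\alpha\,d(X,Y)+\|Y-A_j\|,$$

where the norm is Euclidean. Unless otherwise stated, the acceptance levels are

$$d_{ij}=\|A_i-A_j\|-\delta, \tag{1}$$

where $\delta>0$ is a waiting time common to all trips. It may be arbitrarily small.

**Definition 1.** A set $Z\subseteq\mathcal N$ *covers* $(i,j)$ if $h_{ij}(X,Y)\le d_{ij}$ for some $X,Y\in Z$. A pair is *coverable* if $\mathcal N$ covers it. We write $F(Z)$ for the total weight covered by $Z$, and

$$F_m=\max_{|Z|\le m}F(Z),\qquad F_\infty=F(\mathcal N).$$

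The algorithm of [10] computes $F_2$. Our problem is to determine how small $F_m/F_\infty$ can be.

We assume that no facility lies on the network. Let $H>0$ be the least distance from a facility to $\mathcal N$, let $L=\max\|A_i-A_j\|$, and put

$$\sigma=\sqrt{1-\alpha^2},\qquad \lambda=\max\{1,L/H\},\qquad \Lambda=\lambda/\sigma^2 .$$

Implied constants are absolute unless we say otherwise.

## 3 Previous results on point sets and planar graphs

The first result follows from the well-separated pair decomposition of Callahan and Kosaraju [2]. One decomposes $S\cup S'$, takes a representative in $S\times S'$ from each ordered pair of clusters that has one, and adds the diagonal points of $S\times S'$.

**Lemma 2.** Let $S,S'\subset\mathbb R$ have at most $n$ elements each, and let $0<\varepsilon\le1$. There are $O(n/\varepsilon)$ points of $S\times S'$ such that every $(a,b)\in S\times S'$ differs from one of them by at most $\varepsilon|a-b|$ in each coordinate.

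The next result is the weighted edge separator theorem of Gazit and Miller [7], as used in [14].

**Lemma 3.** Suppose that at least two vertices of a planar graph are marked. By deleting $O\big((\sum_v\deg(v)^2)^{1/2}\big)$ edges, the graph can be separated into two parts, each containing at most two thirds of the marked vertices.

**Lemma 4** (Szemerédi and Trotter [17]). There are $O(m^{4/3})$ incidences between $m$ points and $m$ lines in the plane.

Closed Jordan regions form a family of *$y$-monotone pseudo-discs* if any two boundaries meet at most twice, and each region meets each vertical line in an interval or not at all. Hunter, Milojević, Sudakov and Tomon [8, Theorem 1.6] proved that the bipartite intersection graph of two such families, with $k$ members each, has $O(sk)$ edges if it contains no $K_{s,s}$. We use the following consequence, which for straight lines is due to Chan and Har-Peled [4].

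**Lemma 5.** Take finitely many continuous functions on a compact interval $J$, the difference of any two being constant or strictly monotone, and finitely many points of $J\times\mathbb R$. Join a point to a function if it lies on or below its graph. If the resulting graph has $k$ vertices and $I\ge1$ edges, it contains a $K_{s,s}$ with $s=\Omega(I/k)$.

*Proof.* Raise the functions by small generic constants, and translate vertically so that all heights are positive. Extend each graph outwards and down to the horizontal axis by segments of slopes $\pm1$, and add its mirror image in that axis. The enclosed regions are $y$-monotone pseudo-discs. Replace the points by small disjoint discs and apply the quoted theorem. ∎

## 4 Bounding the share on a network

We first reduce the problem to a question about squares in the plane. We answer it for arbitrary weights and then for equal weights, and finally give the matching examples.

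### 4.1 Decomposing the problem

In formulas, a directed edge $e$ stands for its unit direction vector. A point $X\in e$ is a *Snell point* of $A_i$ if the unit vector $u$ pointing from $A_i$ to $X$ satisfies $u\cdot e=\alpha$. Each directed edge admits two such vectors, neither parallel to it. Hence there are at most $4|E|n$ Snell points.

Consider directed edges $e,f$ which either coincide or come from different edges of $E$. If $e\ne f$, let $X_0$ be the head of $e$ and $Y_0$ the tail of $f$. If $e=f$, let $X_0=Y_0$ be any point of $e$. Put $\ell=d(X_0,Y_0)$, $X(x)=X_0+xe$, $Y(y)=Y_0+yf$, and

$$g_{ij}(x,y)=\|A_i-X(x)\|+\alpha(\ell-x+y)+\|Y(y)-A_j\| .$$

This function is convex. For $X(x)\in e$ and $Y(y)\in f$ we have $h_{ij}(X(x),Y(y))\le g_{ij}(x,y)$, provided that $x\le y$ when $e=f$.

**Definition 6.** A *route class* consists of $e,f$ as above and unit vectors $u,v$ with $u\cdot e=v\cdot f=\alpha$. Its *origins* are the facilities $A_i=X(x_i)-p_iu$ with $X(x_i)\in e$ and $p_i>0$. Its *destinations* are the facilities $A_j=Y(y_j)+q_jv$ with $Y(y_j)\in f$ and $q_j>0$. For an origin and a destination put

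$$\theta_{ij}=g_{ij}(x_i,y_j)+\delta=p_i+q_j+\alpha(\ell-x_i+y_j)+\delta .$$

The pair $(i,j)$ *belongs* to the class if $\theta_{ij}\le\|A_i-A_j\|$ and $\ell-x_i+y_j\ge0$.

The last condition is automatic when $e\neq f$. There are at most $16|E|^2$ classes.

**Lemma 7.** Every coverable pair belongs to a route class, or is covered by a vertex together with a vertex or a Snell point.

*Proof.* Let $(X,Y)$ minimize $h_{ij}$. Since $d_{ij}<\|A_i-A_j\|$, we have $X\ne Y$. Fix a shortest path from $X$ to $Y$, taking the straight segment if they share an edge.

Suppose that $X$ is interior to an edge, and that the path leaves it in direction $e$. Then $d(X+te,Y)\le d(X,Y)-t$ for small $t$ of either sign. Thus $\|X+te-A_i\|-\alpha t$ has a local minimum at $t=0$, and differentiation shows that $X$ is a Snell point of $A_i$. The same argument applies to $Y$ along the reversed path.

If both points are interior, the directions of travel define a class in which $g_{ij}(x_i,y_j)=h_{ij}(X,Y)$. The pair belongs to that class. ∎

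The second alternative involves only $O(|E|^2n)$ pairs of points. We call them *exceptional*.

**Remark 8.** For any acceptance levels $d_{ij}<\|A_i-A_j\|$, the same proof shows that the vertices and Snell points cover all coverable pairs. Choosing $m\le n$ of them at random gives $F_m=\Omega\big((m/(|E|n))^2\big)F_\infty$ for $m\ge2$. This is the quadratic bound of the Introduction.

**Definition 9.** A *system* consists of a finite family $\mathcal A$ of elements $A=(a,P)$, a finite family $\mathcal B$ of elements $B=(b,Q)$, and one of the functions

$$\Phi(A,B)=(a-b)^2-PQ\quad(\textit{product type}),\qquad \Phi(A,B)=(a-b)^2-P-Q\quad(\textit{sum type}).$$

The pair $(A,B)$ has *centre* $(a,b)$. It is *admissible* if $\Phi(A,B)\ge0$, and its *radius* is then $r=\sqrt{\Phi(A,B)}$. A point $(a',b')$ *$\varepsilon$-serves* an admissible pair if $|a'-a|\le\varepsilon r$ and $|b'-b|\le\varepsilon r$.

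**Lemma 10.** The origins and destinations of a route class can be represented by a system in which

$$\Phi=\|A_i-A_j\|^2-\theta_{ij}^2,\qquad a=\pm\sigma x_i+c_1,\qquad b=\pm\sigma y_j+c_2 .$$

The signs and the constants $c_1,c_2$ depend only on the class.

*Proof.* Give $\mathbb R^2\times\mathbb R$ the bilinear form $\langle(w,t),(w',t')\rangle=w\cdot w'-tt'$. Put $\hat u=(u,1)$, $\hat v=(v,1)$, $\hat e=(e,\alpha)$, $\hat f=(f,\alpha)$, and

$$\hat A_i=(X_0,0)+x_i\hat e-p_i\hat u,\qquad \hat B_j=(Y_0,\alpha\ell+\delta)+y_j\hat f+q_j\hat v .$$

Then $\hat B_j-\hat A_i=(A_j-A_i,\theta_{ij})$, so we must compute the square of this vector under the form.

We have $\langle\hat u,\hat u\rangle=\langle\hat u,\hat e\rangle=0$ and $\langle\hat e,\hat e\rangle=\sigma^2$. Thus the $\hat A_i$ lie in a plane $\Pi$ parallel to $\hat u^\perp$, and the form is positive on $\hat u^\perp$ outside the line $\mathbb R\hat u$. Likewise, the $\hat B_j$ lie in a plane $\Pi'$ parallel to $\hat v^\perp$.

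If $u\ne v$, then $\langle\hat u,\hat v\rangle\ne0$. The planes meet in a line $O+\mathbb Rz$, where $z$ is orthogonal to $\hat u$ and $\hat v$, and $\langle z,z\rangle=1$. Write $\hat A_i=O+az+P'\hat u$ and $\hat B_j=O+bz+Q\hat v$. The square is $(a-b)^2-2\langle\hat u,\hat v\rangle P'Q$, which is of product type.

If $u=v$, put $z=\hat e/\sigma$, and choose $O\in\Pi$, $O'\in\Pi'$ with $W=O'-O$ orthogonal to $z$. Write $\hat A_i=O+az+P'\hat u$ and $\hat B_j=O'+bz+Q'\hat u$. The square is $(a-b)^2+\langle W,W\rangle+2\langle W,\hat u\rangle(Q'-P')$, which is of sum type.

In both cases $\hat e\in\pm\sigma z+\mathbb R\hat u$ and $\hat f\in\pm\sigma z+\mathbb R\hat v$. This gives the formulas for $a$ and $b$. ∎

When $e=f$ the representation is explicit. Put $\kappa=\delta/\sigma^2$. Since $u\cdot v$ equals $1-2\sigma^2$ or $1$, expansion gives

$$\frac{\Phi}{\sigma^2}=(y_j-x_i-\alpha\kappa)^2-\begin{cases}(2p_i+\kappa)(2q_j+\kappa),&u\ne v,\\ \kappa(2p_i+2q_j+\kappa),&u=v.\end{cases}\tag{2}$$

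In this case we take $a=\sigma x_i$, $b=\sigma(y_j-\alpha\kappa)$ and $P,Q>0$. Admissibility forces $|y_j-x_i-\alpha\kappa|>\kappa$, so the pairs belonging to the class are exactly the admissible pairs with $a<b$. When $e\ne f$, they are exactly the admissible pairs.

**Lemma 11.** Let $\varepsilon_0=(2\Lambda)^{-1/2}$. For each route class there are maps $a'\mapsto X^{a'}\in e$ and $b'\mapsto Y^{b'}\in f$ with the following property. If $(a',b')$ $\varepsilon_0$-serves a pair belonging to the class, then $\{X^{a'},Y^{b'}\}$ covers that pair.

*Proof.* Invert the affine maps of Lemma 10, and move the resulting points to the nearest points $X(x)\in e$ and $Y(y)\in f$. For a served pair, both $|x-x_i|$ and $|y-y_j|$ are at most $\varepsilon_0\sqrt\Phi/\sigma$.

We use $\sqrt{p^2\pm2\alpha pt+t^2}\le p\pm\alpha t+t^2/(2p)$ and $p_i,q_j\ge H$. The linear terms cancel against the change in riding time, so

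$$g_{ij}(x,y)-g_{ij}(x_i,y_j)\le\frac{\varepsilon_0^2\Phi}{\sigma^2H}\le\frac{\Phi}{2L}\le\|A_i-A_j\|-\theta_{ij}.$$

Hence $g_{ij}(x,y)\le d_{ij}$, which suffices when $e\ne f$.

If $e=f$, the convex set $\{g_{ij}\le d_{ij}\}$ contains $(x_i,y_j)$, and it misses the diagonal by the triangle inequality. Therefore $x<y$, and the pair is again covered. ∎

### 4.2 The general case: Arbitrary O/D matrices

In the next two lemmas we assume that $P,Q>0$ if the system is of product type. We regard $A=(a,P)$ as a point and $B$ as a parabola, by writing

$$\Phi(A,B)=\omega_B\,(\phi_B(a)-P).$$

Here $\omega_B=Q$ and $\phi_B(x)=(x-b)^2/Q$ for product type, while $\omega_B=1$ and $\phi_B(x)=(x-b)^2-Q$ for sum type.

We also assume *general position*: $\Phi$ never vanishes, the abscissas $a$ are distinct, no two parabolas agree at any of them, and the same holds with $\mathcal A$ and $\mathcal B$ exchanged.

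An admissible pair is *thin* if $r\le|a-b|/2$. The other admissible pairs will be handled by Lemma 2. Let $\chi(A,B)$ be the number of $B'\in\mathcal B$ with $P<\phi_{B'}(a)<\phi_B(a)$. The main step is to represent all thin pairs by pairs with few parabolas in between. Distances between centres are measured in the maximum norm.

**Lemma 12.** For $0<\eta\le1/10$ there is a set $R$ of admissible pairs such that:

1. for every thin pair of radius $r$, some pair of $R$ has radius at most $2r$ and centre within $9\eta r$ of the centre of the thin pair;
2. $\sum_{(A,B)\in R}\chi(A,B)\le32\,|\mathcal B|^2/\eta^2$.

*Proof.* Give each thin pair the closed square of half-side $3\eta r$ around its centre. Scan the pairs by increasing radius, and keep a pair if its square misses those already kept. Every thin pair of radius $r$ is then within $6\eta r$ of a kept pair of no larger radius.

*Moving the kept pairs.* Let $(A,B_0)$ be a kept pair of radius $r$, and put

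$$\mathcal L=\{B\in\mathcal B:\ P<\phi_B(a)\le\phi_{B_0}(a)\}.$$

Among the members of $\mathcal L$ with $|b-b_0|\le3\eta r$, let $B_1$ minimize $\phi_B(a)$.

- If $|b_1-b_0|\le2\eta r$, put $B^*=B_1$.
- Otherwise, the closed intervals of radius $\eta r$ around $b_0$ and $b_1$ are disjoint. Choose $B^*\in\{B_0,B_1\}$ so that its interval contains no more members of $\mathcal L$ than the other one.

Let $R$ consist of the pairs $(A,B^*)$. Call $B\in\mathcal L$ *far* if $|b-b^*|>\eta r$. In the first case every parabola counted by $\chi(A,B^*)$ is far. In the second case at least half of $\mathcal L$ is far. Thus

$$\chi(A,B^*)\le2\,\#\{B\in\mathcal L:\ B\text{ is far}\}.\tag{3}$$

*Two estimates.* Put $\nu=|b-b^*|\sqrt{\omega_{B^*}/\omega_B}$. We claim that

$$0<\omega_{B^*}(\phi_B(a)-P)\le2r^2\quad(B\in\mathcal L),\qquad \nu\ge\eta r/2\quad(B\text{ far}).\tag{4}$$

Both are immediate for sum type. For product type, thinness gives $P<(a-b)^2/Q\le4P/3$ throughout $\mathcal L$. Since $|b^*-b_0|\le\frac32\eta|a-b_0|$, we obtain

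$$Q^*/Q_0\le\tfrac43\left(1+\tfrac32\eta\right)^2\le2,$$

which proves the first estimate. Moreover $|a-b^*|\ge r$, so for far $B$,

$$\nu\ge\frac{\sqrt3}2\cdot\frac{|b-b^*|\,|a-b^*|}{|b-b^*|+|a-b^*|}\ge\frac{\sqrt3}2\cdot\frac{\eta r}{1+\eta}\ge\frac{\eta r}2 .$$

Taking $B=B^*$ in the first estimate proves assertion 1.

*Counting.* Fix distinct $B^*,B\in\mathcal B$. By (3), it suffices to show that at most $16/\eta^2$ kept pairs are moved to $B^*$ and have $B$ as a far parabola.

The polynomial $\psi=\omega_{B^*}(\phi_{B^*}-\phi_B)$ is either linear with slope $\pm2\nu$, or quadratic with discriminant $4\nu^2$. In either case $|\psi(x)|\ge\nu D(x)$, where $D(x)$ is the distance from $x$ to the nearest root.

For one of the kept pairs in question, put $w=\sqrt{D(a)/\nu}$. By (4) we have $|\psi(a)|\le2r^2$, and hence

$$\nu w\le\sqrt2\,r,\qquad w\le3/\eta .$$

The squares of these pairs are disjoint, and all of them meet the horizontal line of height $b^*$. So if two of the pairs have abscissas $a,a'$ on the same side of the same nearest root, then

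$$\nu\,|w^2-w'^2|=|a-a'|>3\eta(r+r')\ge\eta\nu(w+w').$$

It follows that $|w-w'|>\eta$. There are at most four choices of root and side, so the number of pairs is at most $4(3/\eta^2+1)\le16/\eta^2$. ∎

**Lemma 13.** Let $|\mathcal A|\le n_1$ and $|\mathcal B|\le n_2$, where $n_1,n_2,k$ are real numbers with $1\le k\le n_1\le n_2^2/\eta^2$. The set $R$ of Lemma 12 is contained in the union of $O(k)$ products $\mathcal A'\times\mathcal B'$ with

$$|\mathcal A'|\le n_1/k,\qquad|\mathcal B'|\le n_2/(\eta\sqrt k).$$

*Proof.* We bend the parabolas so that the pairs of $R$ become incidences. Around the abscissas $a$ choose disjoint short intervals $J_A$ on which no two parabolas meet. Let $\tau_A$ be the tent function supported on $J_A$ with peak $\tau_A(a)=1$. For $(A,B)\in R$, replace $\phi_B$ on $J_A$ by $(1-\tau_A)\phi_B+\tau_AP$.

If $B$ and $B'$ are both bent on $J_A$, they meet there only at $A$, and the lower one is counted by the value of $\chi$ for the upper one. If only $B$ is bent, they meet where

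$$\tau_A=\frac{\phi_B-\phi_{B'}}{\phi_B-P}.$$

For $J_A$ short enough, this equation has two solutions if $B'$ is counted by $\chi(A,B)$, and none otherwise. Outside the intervals, two curves meet at most twice. By Lemma 12, the number of common points, summed over all pairs of curves, is $O(n_2^2/\eta^2)$.

Form a plane graph whose vertices are these common points and the points of $\mathcal A$. Its edges are the arcs between consecutive vertices on a curve, with parallel edges subdivided. A vertex on $j$ curves has degree at most $2j$, and $j^2\le1+4\binom j2$. Therefore

$$S:=\sum_v\deg(v)^2=O(n_1+n_2^2/\eta^2)=O(n_2^2/\eta^2).$$

Mark the points of $\mathcal A$, and apply Lemma 3 repeatedly to every part having more than $n_1/k$ marks. This leaves at most $3k$ parts.

For $j\ge0$, consider the parts arising in this process whose number of marks lies in $\big((3/2)^jn_1/k,\ (3/2)^{j+1}n_1/k\big]$. They are disjoint, and there are at most $(2/3)^jk$ of them. By the Cauchy–Schwarz inequality, splitting them deletes $O\big(\sqrt{(2/3)^jkS}\big)$ edges. Summing over $j$, we delete $O(\sqrt k\,n_2/\eta)$ edges in all.

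For each final part, let $\mathcal A'$ be its marked vertices and $\mathcal B'$ the curves having a vertex in it. These products contain $R$. A curve with $j$ deleted edges visits at most $j+1$ parts, so $\sum|\mathcal B'|=O(\sqrt k\,n_2/\eta)$. Cutting the sets $\mathcal B'$ into groups of at most $\lfloor n_2/(\eta\sqrt k)\rfloor\ge1$ elements leaves $O(k)$ products. ∎

The next result needs no assumption of sign or general position.

**Proposition 14.** Consider a system with $|\mathcal A|,|\mathcal B|\le n$. Let $0<\varepsilon\le1$, and let $1\le s\le n$ be an integer. There are $O\big((n/(\varepsilon s))^{4/3}\big)$ products $\mathcal A'\times\mathcal B'$, with $|\mathcal A'|,|\mathcal B'|\le s$, such that every admissible pair is $\varepsilon$-served by the centre of a pair in one of them.

*Proof.* For product type, the pairs with $PQ\le0$ have $r\ge|a-b|$. Lemma 2 serves them with $O(n/\varepsilon)$ centres, which fit into $O(n/(\varepsilon s))$ products. The remaining pairs form two subsystems, and after a change of signs both have $P,Q>0$.

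We may also assume general position. Indeed, decrease every $P$ slightly, so that all admissible pairs have $\Phi>0$, and then perturb generically. There are finitely many choices of products, so one choice works along a sequence of perturbations tending to zero. The required inequalities pass to the limit.

Put $\eta=\varepsilon/27$ and $k=(n/(\eta s))^{2/3}$. We need $O(k^2)$ products. If $k>n$, single pairs suffice, so suppose that $k\le n$.

Lemma 13 gives $O(k)$ subsystems with $|\mathcal A'|\le n/k=\eta s\sqrt k$ and $|\mathcal B'|\le sk$. Apply Lemmas 12 and 13 to each subsystem with the roles of the two families exchanged, taking $n_1=sk$ and $n_2=\eta s\sqrt k$. This gives $O(k^2)$ products whose factors have at most $s$ elements. Add $O(n/(\eta s))$ products containing the centres supplied by Lemma 2 with parameter $\eta$.

An admissible pair which is not thin is $2\eta$-served by one of these last centres. A thin pair of radius $r$ is within $9\eta r$ of a pair of radius at most $2r$ in one of the subsystems. Whether or not that pair is thin, it is within $18\eta r$ of a centre in a final product. The total distance is at most $27\eta r=\varepsilon r$. ∎

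For $s=1$ and sum type, a pair of radius zero is an incidence between the point $(a,P-a^2)$ and a line of slope $-2b$. Such a pair is served only by its own centre. Proposition 14 thus extends Lemma 4 to near-incidences of every size.

**Theorem 15.** Suppose that the acceptance levels are given by (1) and that no facility lies on $\mathcal N$. For $2\le m\le n$ there is a family of $O\big(|E|^2\Lambda^{2/3}(n/m)^{4/3}\big)$ sets, each of at most $m$ points of $\mathcal N$, such that every coverable pair is covered by one of them. Consequently, for all weights $t_{ij}\ge0$,

$$F_m\ \ge\ \frac{c}{|E|^2\Lambda^{2/3}}\Big(\frac mn\Big)^{4/3}F_\infty ,$$

where $c>0$ is absolute.

*Proof.* Apply Proposition 14 to each route class, with $s=\lfloor m/2\rfloor$ and $\varepsilon=\varepsilon_0$. By Lemma 11, each product gives at most $2s$ transfer points, and the resulting sets cover all pairs of the class. Group the exceptional pairs of points into $O(|E|^2n/s)$ further sets. By Lemma 7, the family covers every coverable pair. The inequality follows by taking the member of the family that covers the greatest weight. ∎

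### 4.3 The uniform case: Equal weights

We call *basic* the following bipartite graphs on the elements of a system:

- (a) for product type with $P,Q>0$, the pairs with $a\le b-\sqrt P\sqrt Q$;
- (b) for sum type, all admissible pairs, that is, those with $P-a^2\le-2ab+b^2-Q$;
- (c) for sum type with $P,Q>0$, the pairs with $a\le b-\sqrt{P+Q}$.

Lemma 5 applies to these graphs and to their induced subgraphs. The points are $(\sqrt P,a)$, $(a,P-a^2)$ and $(P,a)$, respectively.

**Lemma 16.** A basic graph with at most $2n$ vertices and $I$ edges contains edge-disjoint subgraphs $K_{s_1,s_1},K_{s_2,s_2},\dots$ with $\sum s_l\le2n$ and $\sum s_l^2=\Omega(I)$.

*Proof.* Rank the vertices by nonincreasing degree. Let level $j\ge0$ consist of the ranks in $[2^j,2^{j+1})$, and let $\Delta_j$ be its largest degree. Then $\sum_j2^j\Delta_j\le4I$.

For each $j$ consider two induced subgraphs. One joins the elements of $\mathcal A$ of level $j$ to those of $\mathcal B$ of level at most $j$. The other joins the elements of $\mathcal B$ of level $j$ to those of $\mathcal A$ of level less than $j$. In each subgraph, call the first-named side *principal*. These subgraphs partition the edges, and each vertex is principal in one of them. Discarding those with fewer than $2^j\Delta_j/16$ edges loses at most $I/2$ edges.

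A remaining nonempty subgraph has fewer than $2^{j+1}$ vertices. While at least half of its edges survive, Lemma 5 gives a $K_{s,s}$ with $s=\Omega(\Delta_j)$. Record it and delete its $s$ principal vertices from this subgraph. This destroys at most $s\Delta_j=O(s^2)$ edges. Hence the recorded graphs contain a fixed fraction of the edges. Their principal sides are disjoint, so $\sum s_l\le2n$. ∎

**Lemma 17.** Let $0<\varepsilon\le1$. At least half of the pairs of any $K_{s,s}$ in a basic graph can be $\varepsilon$-served by $O(s/\varepsilon)$ points.

*Proof.* Work within the $K_{s,s}$. Let $a_0$ be a median element of the abscissas $a$, and let $B_0$ minimize $\phi_B(a_0)$. For every pair $(A,B)$ we have $P\le\phi_{B_0}(a)$ and $\phi_{B_0}(a_0)\le\phi_B(a_0)$.

For sum type, these inequalities give

$$\Phi(A,B)\ge2(a-a_0)(b_0-b).$$

For product type, all the $a$'s are smaller than all the $b$'s, and we get $\sqrt{PQ}\le(b_0-a)(b-a_0)/(b_0-a_0)$. Hence

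$$\Phi(A,B)\ge(b-a)\big(b-a-\sqrt{PQ}\big)\ge\frac{b-a}{b_0-a_0}\,(a-a_0)(b-b_0).$$

In either type, the choice of $a_0$ makes the lower bound nonnegative for at least half of the pairs. We claim that each such pair satisfies

$$\Phi(A,B)\ge\tfrac12|a-x_0|\,|b-y_0|\quad\text{for some }(x_0,y_0)\in\{(a_0,b_0),(b_0,b_0),(a_0,a_0)\}.$$

The first choice works unless the type is product, $(a-a_0)(b-b_0)>0$ and $b-a<(b_0-a_0)/2$. In that case, if $a>a_0$, then $a-a_0>(b_0-a_0)/2$ and $b-a\ge b_0-a$, so the second choice works. If $a<a_0$, the third works by symmetry.

Put $\xi=|a-x_0|$, $\zeta=|b-y_0|$ and $K=\lceil3/\varepsilon\rceil$. Suppose that $\zeta\le\xi$. Rounding $\sqrt\zeta$ down to a multiple of $\sqrt\xi/K$ changes $\zeta$ by at most $2\sqrt{\xi\zeta}/K\le\varepsilon r$. So the pair is served by one of the points

$$\big(a,\ y_0\pm(l/K)^2|a-x_0|\big),\qquad l=0,\dots,K .$$

There are $O(s/\varepsilon)$ such points in all. The case $\xi\le\zeta$ is symmetric. ∎

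**Theorem 18.** Under the hypotheses of Theorem 15, suppose that $t_{ij}=1$ for all $i\ne j$. Then, for $2\le m\le n$,

$$F_m\ \ge\ \frac{c}{|E|^2\Lambda^{1/2}}\,\frac mn\,F_\infty ,$$

where $c>0$ is absolute.

*Proof.* By (2), the pairs of a class with $e=f$ form a basic graph of kind (a) or (c). If $e\ne f$ and the type is sum, they form one of kind (b). If $e\neq f$ and the type is product, they consist of the pairs with $PQ\le0$ and, up to changes of sign, four graphs of kind (a).

The pairs with $PQ\le0$ are $\varepsilon_0$-served by $O(n/\varepsilon_0)$ points, by Lemma 2. So is a fixed fraction of each basic graph, by Lemmas 16 and 17. The exceptional pairs of points can be divided into $O(|E|^2)$ groups of at most $n$.

Thus the coverable pairs are a union of $O(|E|^2)$ sets. By Lemma 11, a fixed fraction of each set is covered by $O(n/\varepsilon_0)$ pairs of transfer points. Take the largest set, and assign each of its covered trips to one pair of points that covers it. Keeping the $\lfloor m/2\rfloor$ pairs of points with the most assigned trips gives the bound. ∎

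### 4.4 Tightness of the bounds

Let $\mathcal N$ be a segment of the horizontal axis. Consider the class with $e=f=(1,0)$, $X_0=(0,0)$, $u=(\alpha,-\sigma)$ and $v=(\alpha,\sigma)$. An origin with parameters $(x,p)$ is the point $(x-\alpha p,\sigma p)$. A destination with parameters $(y,q)$ is the point $(y+\alpha q,\sigma q)$.

On the segment we have $h_{ij}\ge g_{ij}$. Entering at $x+t$ instead of $x$ increases $g_{ij}$ by

$$\sqrt{(p+\alpha t)^2+\sigma^2t^2}-(p+\alpha t)\ \ge\ \frac{\sigma^2t^2}{2(p+|t|)}.\tag{5}$$

Leaving at $y-t$ has the same effect, with $q$ in place of $p$. A pair can be covered only if these increases add up to at most its *slack* $\|A_i-A_j\|-\theta_{ij}$. By (2), the slack is zero when

$$y-x-\alpha\kappa=\sqrt{(2p+\kappa)(2q+\kappa)}.\tag{6}$$

Such a pair is covered exactly by the sets containing both $(x,0)$ and $(y,0)$.

**Theorem 19.** Fix $\alpha$ and $\delta$, and let $\mathcal N=[-2\kappa,7\kappa]\times\{0\}$. For every $n\ge4$ there are two instances with levels (1), $\lambda\le15/\sigma$ and $F_\infty>0$ such that, for all $2\le m\le n$:

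1. the first has weights in $\{0,1\}$ and $F_m=O\big((m/n)^{4/3}\big)F_\infty$;
2. the second has equal weights and $F_m\le3(m/n)F_\infty$.

*Proof.* In both instances $x,y\in[-2\kappa,7\kappa]$ and $p,q\in[\kappa,3\kappa]$. Hence $L\le15\kappa$ and $H\ge\sigma\kappa$.

1\. We embed the point-line configuration of Elekes [6]. Put $k=\lfloor(n/4)^{1/3}\rfloor$, $M=2k^2$ and $\rho=3\kappa/M^2$. For $1\le i,j\le k$ and $1\le l,l'\le M$, take origins and destinations with

$$x=\rho(l-Mi),\qquad 2p+\kappa=\rho(M+i)^2,$$

$$y=\alpha\kappa+\rho(l'+Mj+M^2),\qquad 2q+\kappa=\rho(M+j)^2 .$$

These are $4k^3$ facilities. Add facilities without demand, in the same ranges, to reach $n$.

Equation (6) now reads $l'=l+ij$. Give weight $1$ to the pairs satisfying it and weight $0$ to all others. Then $F_\infty\ge k^4$.

All the numbers $x$ and $y$ are distinct, so $m$ transfer points can be used by at most $m$ origins and $m$ destinations. The covered pairs of weight $1$ are incidences between the corresponding points $(i,l)$ and lines $l=l'-ji$. Lemma 4 gives $F_m=O(m^{4/3})$.

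2\. Take $k=\lfloor n/2\rfloor$ origins with $x=4\kappa-2\kappa w$ and $2p+\kappa=\kappa w^2$, for distinct values of $w$ close to $2$. Each satisfies (6) with $y=(4+\alpha)\kappa$ and $q=3\kappa/2$. Take $n-k$ destinations with this $q$ and with distinct, slightly larger values of $y$.

We may make both groups have diameter less than $\delta$. The coverable pairs are then those between the groups, so $F_\infty=2k(n-k)$.

As the increments of $y$ tend to zero, so do the slacks. By (5), no access point is then usable by two different origins. Since $(i,j)$ is covered exactly when $(j,i)$ is, we get $F_m\le2m(n-k)$. ∎

Finally, neither the bound on $\lambda$ nor the form of the acceptance levels can be omitted.

**Proposition 20.** For every $n\ge4$ there are instances on a segment, with equal weights and $F_\infty>0$, such that $F_m\le2(m/n)^2F_\infty$ for all $m$, in each of the following settings:

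1. the levels are (1), for any given $\alpha$ and $\delta$, and $\lambda$ is unrestricted;
2. the levels are $d_{ij}=\beta\|A_i-A_j\|$, for any given $\alpha<\beta<1$, and $\lambda$ is bounded in terms of $\alpha$ and $\beta$.

*Proof.* We construct two groups, of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ facilities. Exactly the pairs between the groups will be coverable, and different facilities will need different transfer points. Then $F_\infty\ge n^2/4$ and $F_m\le m^2/2$.

1\. Let $T\to\infty$ with all other parameters fixed; implied constants here may depend on them. Take origins with $x=-\alpha\kappa-Tw$ and $2p+\kappa=T^2w^2/\kappa$, for distinct $w$ close to $1$. Take destinations with distinct $y\in(0,\delta)$ and $q=T^{-2}$. The segment is $[-2T,\delta]\times\{0\}$.

Two destinations are less than $\delta$ apart. The distance between two origins is less than the sum of their distances to the axis. So no pair within a group is coverable.

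Between the groups, (2) gives $0<\Phi=O(T)$, while the trips have length $\Omega(T^2)$. The slacks are therefore positive and $O(1/T)$. By (5), an origin must enter within $O(\sqrt T)$ of its $x$, and a destination must be reached from within $O(1/T)$ of its $y$. These ranges are disjoint for large $T$.

2\. Put $\varphi=\arccos\alpha-\arccos\beta$, $w=(\cos\varphi,\sin\varphi)$ and $v=(\alpha,\sigma)$, so that $v\cdot w=\beta$. Place the groups at distinct points $sw$, with $s\in[-2,-1]$ and $s\in[1,2]$, respectively. For $A_i=sw$ and $A_j=s'w$ with $s<s'$,

$$h_{ij}(X,Y)\ge v\cdot(X-A_i)+v\cdot(Y-X)+v\cdot(A_j-Y)=\beta\|A_i-A_j\| .$$

Equality holds exactly when $s<0<s'$, $X=(s\gamma,0)$ and $Y=(s'\gamma,0)$, where $\gamma=\sqrt{1-\beta^2}/\sigma$. The segment $[-2\gamma,2\gamma]\times\{0\}$ therefore has the required properties, and $\lambda\le4/\sin\varphi$. ∎

## 5 Conclusions and further research

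We have compared the demand covered by $m$ transfer points with the demand covered by the whole network. Under a fixed waiting time, with fixed speed and bounded $|E|$ and $\lambda$, the worst-case share is of order $(m/n)^{4/3}$ for arbitrary weights and $m/n$ for equal weights. Under a proportional saving it is of order $(m/n)^2$. The form of the acceptance levels therefore changes what a few transfer points can be guaranteed to achieve.

The bounds are tight in $m$ and $n$, but we have not determined the best dependence on $|E|$ or $\lambda$. It would be useful to know how quickly $\lambda$ may grow before the quadratic behaviour returns. Another open case is that of product weights $t_{ij}=w_iw_j$, which lies between Theorems 15 and 18.
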